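\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\def\defeq{\coloneqq}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\tr{\mathrm{tr}}
\allowdisplaybreaks[4]

\title{\LARGE\bf On the time taken by stochastic MPC to reach its terminal mode of operation: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convergence of stochastic Model Predictive Control (MPC) to a linear terminal law is often proved by waiting for a run of small disturbances, which takes exponentially long in a large system. We determine when such a wait can be unavoidable. The setting is affine disturbance feedback MPC with horizon $N\ge2$ for linear plants with bounded zero mean disturbances, robustly imposed convex constraints and Riccati terminal ingredients. The predicted cost is evaluated with $\theta$ times the disturbance covariance. We show that there is a sharp threshold at $\theta_N=\lfloor N^2/4\rfloor/(\lfloor N^2/4\rfloor+N+1)$. For $\theta>\theta_N$ the deviation of the input from the terminal law decays in mean square at an exponential rate that depends only on $\theta$ and $N$. The expected time to reach the terminal set is then at most logarithmic in the system size, for every family of plants whose terminal dynamics are uniformly stable and whose costs are polynomially bounded relative to the margin of the terminal set. For $\theta<\theta_N$, and $n$ independent disturbance components with any given non-degenerate bounded zero mean distribution, there is a family of this kind for which the expected time is exponential in $n$. For small $\theta$ and distributions with no atom at zero, exponential times already occur on a nearest-neighbour ring with polyhedral constraints. They also occur there for striped disturbance feedback with a suitable offline gain.
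\end{abstract}

\section{Introduction}

Stochastic Model Predictive Control chooses control inputs by minimizing the expected cost of a predicted feedback policy~\cite{kc,mesbah}. For linear plants, a standard choice is a policy that is affine in the predicted disturbances and is followed by the unconstrained optimal linear feedback~\cite{gkm,gk}. If the state enters the terminal set, then the controller coincides with this linear law from then on, and its average cost is optimal. The effect of the constraints on performance is therefore a transient, and it is natural to ask how long the transient lasts.

Existing analyses show that it ends. When the disturbance statistics are known exactly, a supermartingale argument bounds the expected sum of the squared deviations from the linear law~\cite{wang,kc}. An argument based on runs of favourable disturbances is used in~\cite{lorenzen}. Mu\~noz-Carpintero and Cannon~\cite{mc19} showed that such reasoning needs very little structure: input-to-state stability (ISS), a positive probability of small disturbances and a controllable linear terminal mode imply convergence. They applied this to the affine policy of~\cite{gk} and to the striped policy of~\cite{striped}, and later removed the controllability condition~\cite{mc21}. In the same spirit, stochastic and nominal MPC have been found to share their qualitative robustness properties~\cite{mr}. With Riccati terminal ingredients, the long-run cost of distributionally robust MPC does not depend on an ambiguity set that covers the true distribution~\cite{me}. Turnpike methods give asymptotic guarantees for more general problems~\cite{schiessl}.

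These results suggest that the way in which uncertainty enters the predicted cost makes little difference in the long run. They do not, however, give a useful time scale. The estimate in~\cite[Lem.~4]{mc21} bounds the probability of being outside the terminal set at time $k$ by $(1-p^{N_f})^{\lfloor k/N_f\rfloor}$, where $N_f$ is a number of steps and $p$ is the probability of a small disturbance. With $n$ independent disturbance components, $p$ is typically exponentially small in $n$. It has not been clear whether this reflects the behaviour of the controller or only the method of proof.

In this paper we answer this question for affine disturbance feedback with horizon $N\ge2$, robustly imposed convex constraints and bounded zero mean disturbances. Let the predicted cost be computed with $\theta$ times the disturbance covariance, so that $\theta=1$ is the expected cost of~\cite{gk} and $\theta=0$ is the nominal cost of~\cite{gkm}. The answer changes at
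\begin{equation}\label{eq:threshold}
\theta_N\defeq\frac{\lfloor N^2/4\rfloor}{\lfloor N^2/4\rfloor+N+1}.
\end{equation}
Above $\theta_N$, the input converges to the linear law at an exponential rate that is independent of the plant, the constraints and the disturbance distribution. Neither small disturbances nor controllability are needed. Under a scaling condition on the problem data (Definition~\ref{def:regular}), the terminal set is reached in expected time $O(\log n)$. Below $\theta_N$ there are plants that satisfy the same scaling condition and an ISS inequality, but which spend a time exponential in $n$ in a second mode of operation, with an excess cost per step proportional to $n$. Such plants exist for every non-degenerate bounded zero mean distribution of the disturbance components. We do not settle the case $\theta=\theta_N$.

One consequence is that the two formulations shown to converge in~\cite{mc19} behave very differently. The first always converges exponentially, at a rate fixed by its horizon. The second, with a suitable offline gain, can take exponentially long on a ring of identical units.

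\section{Mathematical preliminaries}\label{sec:prelims}

We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. The positive part of $s$ is $(s)_+$, the vector of ones is ${\bf 1}$, and $\oplus$ denotes the Minkowski sum. Since $\ell(N-\ell)$ is at most $\lfloor N^2/4\rfloor$ for integer $\ell$, the constant in~\eqref{eq:threshold} satisfies
\begin{equation}\label{eq:thetamax}
\theta_N=\max_{1\le\ell\le N-1}\frac{\ell(N-\ell)}{(\ell+1)(N-\ell+1)},
\end{equation}
and the maximum is attained at $\ell=\lfloor N/2\rfloor$.

\subsection{A family of weights}

The weights below will define a Lyapunov function. Ratios of sines of this kind are classical. They underlie the bound $\cos(\pi/(N+1))$ on the numerical radius of a nilpotent contraction of order $N$~\cite{haagerup}.

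\begin{lem}\label{lem:weights}
Let $N\ge2$ and $\theta>\theta_N$. There exist $r\in[\frac12,1)$, $\alpha_0=0$ and $\alpha_i,\beta_i\in[\frac12,2]$ for $1\le i\le N-1$, depending only on $N$ and $\theta$, such that
\begin{itemize}
\item[(i)] $\alpha_i+1/\alpha_{i+1}=2r$ for $0\le i\le N-2$, and $\alpha_{N-1}\le2r$;
\item[(ii)] $\beta_i+1/\beta_{i+1}=2r$ for $1\le i\le N-2$, and $\beta_{N-1}=2r$;
\item[(iii)] $\alpha_i\le\theta\beta_i$ for $1\le i\le N-1$.
\end{itemize}
If $\theta\ge1$, one can take $r=\cos(\pi/(N+1))$.
\end{lem}

\begin{proof}
For $0<\phi\le\pi/(N+1)$ put $s_i=\sin(i\phi)$, $r=\cos\phi$, $\alpha_i=s_i/s_{i+1}$ and $\beta_i=1/\alpha_{N-i}$. Here $s_1,\ldots,s_N>0$ and $s_{N+1}\ge0$. The identity $s_i+s_{i+2}=2rs_{i+1}$ gives (i) and (ii). Since $s_i^2-s_{i-1}s_{i+1}=s_1^2$, the $\alpha_i$ are increasing. Thus $\alpha_1,\ldots,\alpha_{N-1}$ lie between $\alpha_1=1/(2r)\ge\frac12$ and $2r\le2$, and the same bounds hold for the $\beta_i$.

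Condition (iii) states that $\max_i\alpha_i\alpha_{N-i}\le\theta$. By~\eqref{eq:thetamax} this maximum tends to $\theta_N$ as $\phi\to0$, so (iii) holds for small $\phi$. At $\phi=\pi/(N+1)$ the maximum equals $1$, because then $s_i=s_{N+1-i}$.
\end{proof}

\subsection{Survival of oriented percolation}

The following result is needed only in Section~\ref{sec:applications}.

\begin{thm}[\cite{taggi}]\label{thm:percolation}
Let the sites $(j,t)\in(\mathbb{Z}/n\mathbb{Z})\times\{1,2,\ldots\}$ be open independently with probability $p$. Let ${\mathcal B}_0=\mathbb{Z}/n\mathbb{Z}$, and let ${\mathcal B}_t$ consist of those $j$ for which $(j,t)$ is open and at least one of $j$, $j-1$ belongs to ${\mathcal B}_{t-1}$. There is $p_c<1$ with the following property. For each $p>p_c$ there is $\kappa>0$ such that the first time at which ${\mathcal B}_t$ is empty has expectation at least $e^{\kappa n}$, for all large even $n$.
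\end{thm}

\section{Problem Setting}\label{sec:setting}

The plant and its constraints are
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad (x_k,u_k)\in{\bf Z},
\end{equation}
and the state is measured. The stage cost is $\|x\|_Q^2+\|u\|_R^2$. We denote by $\E_k$ the expectation conditional on $w_0,\ldots,w_{k-1}$.

\begin{assum}\label{ass:dist}
The disturbances lie in a compact set ${\bf W}$ that has the origin as an interior point. They satisfy $\E_k\{w_k\}=0$ and $\E_k\{w_kw_k^\top\}\preceq\Sigma$ for a matrix $\Sigma\succ0$.
\hfill$\blacktriangleleft$
\end{assum}

\begin{assum}\label{ass:mpc}
The pair $(A,B)$ is stabilizable, $Q,R\succ0$, and ${\bf Z}$ is convex and compact. The matrix $P$ is the stabilizing solution of the algebraic Riccati equation, and
\[
H=R+B^\top PB,\quad K=-H^{-1}B^\top PA,\quad \Phi=A+BK.
\]
The terminal set ${\bf X}_f$ is convex and compact, with $(x,Kx)\in{\bf Z}$ and $\Phi x+Dw\in{\bf X}_f$ for all $x\in{\bf X}_f$ and $w\in{\bf W}$.
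\hfill$\blacktriangleleft$
\end{assum}

Fix a horizon $N\ge2$. Every causal affine policy can be written as
\begin{equation}\label{eq:policy}
u_i=Kx_i+c_i+\sum_{j=0}^{i-1}L_{ij}w_j,\qquad 0\le i\le N-1,
\end{equation}
where indices now count prediction steps. We call $y=(\{c_i\},\{L_{ij}\})$ a \emph{plan}. Let ${\bf Y}(x)$ be the set of plans that, starting from $x$, give $(x_i,u_i)\in{\bf Z}$ for $i<N$ and $x_N\in{\bf X}_f$ for all disturbances in ${\bf W}$. This set is convex and compact. The feasible set is ${\bf X}=\{x:{\bf Y}(x)\ne\emptyset\}$.

The controller minimizes the expected sum of $N$ stage costs and $\|x_N\|_P^2$. The expectation is computed as if the predicted disturbances were uncorrelated, with zero mean and covariance $\theta\Sigma$, where $\theta\ge0$. The Riccati equation gives
\begin{equation}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2 .
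\end{equation}
Hence the predicted cost is $\|x\|_P^2+N\theta\,\tr(D^\top PD\Sigma)+|y|^2$, where
\begin{gather*}
|y|^2=\sum_{i}|c_i|^2+\sum_{j<i}|L_{ij}|^2,\\
|c|^2=c^\top Hc,\qquad |L|^2=\theta\,\tr(L^\top HL\Sigma).
\end{gather*}
The online problem is therefore
\begin{equation}\label{eq:mpc}
V(x)\defeq\min\{|y|^2: y\in{\bf Y}(x)\}.
\end{equation}
The optimal $c_i$ are unique, and the whole plan is unique if $\theta>0$. The applied input is $u_k=Kx_k+c_{0|k}$, where $c_{0|k}$ is the optimal $c_0$ at $x_k$. We write ${\mathcal E}(x)\defeq\|x\|_P^2+V(x)$.

For $w\in{\bf W}$, the \emph{shifted plan} $S_wy$ has entries
\begin{equation}\label{eq:shift}
c_i'=c_{i+1}+L_{i+1,0}w,\qquad L_{ij}'=L_{i+1,j+1}
\end{equation}
for $i\le N-2$, and zero entries for $i=N-1$. It continues the policy $y$ after $w$ has occurred and then applies $K$ in the terminal set. Thus, as in~\cite{gkm},
\begin{equation}\label{eq:recfeas}
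y\in{\bf Y}(x)\ \Rightarrow\ S_wy\in{\bf Y}(\Phi x+Bc_0+Dw).
\end{equation}
In particular, ${\bf X}$ is invariant for the closed loop. On ${\bf X}_f$ the zero plan is feasible, so $u=Kx$ there and ${\bf X}_f$ is also invariant. The time at which the terminal mode begins is
\[
\tau\defeq\inf\{k\ge0:x_k\in{\bf X}_f\}.
\]
By~\eqref{eq:square}, the expected cost over $T$ steps is
\[
\|x_0\|_P^2-\E\|x_T\|_P^2+\sum_{k<T}\E\|Dw_k\|_P^2+\sum_{k<T}\E|c_{0|k}|^2 .
\]
We therefore call $|c_{0|k}|^2$ the \emph{excess cost} at time $k$.

Bounds on $\tau$ require the terminal set to have a margin around the minimal invariant set ${\bf X}_\infty=\bigoplus_{j\ge0}\Phi^jD{\bf W}$.

\begin{assum}\label{ass:margin}
There is $d>0$ such that ${\bf X}_\infty\oplus\{x:\|x\|_P\le d\}\subseteq{\bf X}_f$.
\hfill$\blacktriangleleft$
\end{assum}

Let $\mu\in[0,1)$ be the smallest number with $Q\succeq(1-\mu^2)P$. Since $P-\Phi^\top P\Phi\succeq Q$, we have $\|\Phi x\|_P\le\mu\|x\|_P$.

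\begin{defn}[Regular family]\label{def:regular}
A family of problems indexed by $n$, with common $N$ and $\theta$, is regular if each member satisfies Assumptions~\ref{ass:dist}--\ref{ass:margin}, $\mu$ is bounded away from $1$, and $\sup_{x\in{\bf X}}{\mathcal E}(x)/d^2$ is bounded by a polynomial in $n$.
\end{defn}

Regularity excludes two trivial causes of slow convergence: slow terminal dynamics, and initial states that are exponentially far away in comparison with the margin.

\section{Main results}\label{sec:results}

We first prove fast convergence for $\theta>\theta_N$. We then introduce a class of plants for which~\eqref{eq:mpc} reduces to an explicit problem, and use it to show that $\theta_N$ cannot be lowered.

\subsection{Convergence above the threshold}

The usual argument compares the cost of the new optimal plan with that of the shifted plan. This comparison gives no decrease in general if $\theta<1$, because the term $L_{i0}w$ in~\eqref{eq:shift} costs more on average than was predicted. We use instead the first order optimality condition, which limits how far re-optimization can move effort from one part of the plan to another.

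\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:dist} and~\ref{ass:mpc} hold, let $\theta>\theta_N$, and let $r=r(N,\theta)<1$ be given by Lemma~\ref{lem:weights}. Then, for all $x_0\in{\bf X}$ and $k\ge1$,
\begin{equation}\label{eq:rate}
\E\|u_k-Kx_k\|_H^2\le\E V(x_k)\le4r^{2(k-1)}V(x_0).
\end{equation}
\end{thm}

\begin{proof}
Define
\[
U(y)=\sum_{i=1}^{N-1}\Bigl(\alpha_i|c_i|^2+\beta_i\sum_{j<i}|L_{ij}|^2\Bigr),
\]
so that $U(y)\le2|y|^2$. Let $y$ and $y^+$ be the optimal plans at times $k$ and $k+1$, and let $y'=S_{w_k}y$. By~\eqref{eq:recfeas}, $y^+$ has least norm in a convex set containing $y'$. In the inner product associated with $|\cdot|$, this gives $\langle y^+,y'-y^+\rangle\ge0$, and hence
\begin{equation}\label{eq:vi}
2r|y^+|^2\le2\langle y^+,ry'\rangle .
\end{equation}
The entries of $y'$ with $i=N-1$ are zero. For $i\le N-2$ we use
\begin{align*}
2\langle c_i^+,rc_i'\rangle&\le|c_i^+|^2/\alpha_{i+1}+r^2\alpha_{i+1}|c_i'|^2,\\
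2\langle L_{ij}^+,rL_{ij}'\rangle&\le|L_{ij}^+|^2/\beta_{i+1}+r^2\beta_{i+1}|L_{ij}'|^2 .
\end{align*}
Insert these bounds in~\eqref{eq:vi} and move the terms in $y^+$ to the left. By (i) and (ii) of Lemma~\ref{lem:weights}, the resulting coefficient of $|c_i^+|^2$ is at least $\alpha_i$, and that of $|L_{ij}^+|^2$ is $\beta_i$. Therefore
\[
U(y^+)\le r^2\sum_{i=1}^{N-1}\Bigl(\alpha_i|c_i+L_{i0}w_k|^2+\beta_i\sum_{j=1}^{i-1}|L_{ij}|^2\Bigr).
\]
Assumption~\ref{ass:dist} implies
\begin{equation}\label{eq:moment}
\E_k|c_i+L_{i0}w_k|^2\le|c_i|^2+|L_{i0}|^2/\theta .
\end{equation}
Since $\alpha_i/\theta\le\beta_i$, we conclude that
\begin{equation}\label{eq:drift}
\E_kU(y^+)\le r^2U(y).
\end{equation}

Next, $V(x_{k+1})\le|y'|^2$. We have $\alpha_i,\beta_i\ge\frac12$ and $1/\theta\le\beta_i/\alpha_i\le2\beta_i$ for $i\ge1$, so~\eqref{eq:moment} gives $\E_kV(x_{k+1})\le2U(y)$. Combining this with~\eqref{eq:drift} and $U(y)\le2|y|^2$ proves the second inequality in~\eqref{eq:rate}. The first holds because $|c_{0|k}|^2\le V(x_k)$.
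\end{proof}

\begin{thm}\label{thm:fast}
Let Assumptions~\ref{ass:dist}--\ref{ass:margin} hold and let $\theta>\theta_N$. Put $\omega=1-\max\{r,\mu\}$ and $M=81\,{\mathcal E}(x_0)/(\omega d)^2$. Then, for all $x_0\in{\bf X}$,
\[
\Prob\{\tau>k\}\le Me^{-\omega k},\qquad
\E\tau\le1+\frac{1+\ln\max\{1,M\}}{\omega}.
\]
In particular, $\sup_{x_0\in{\bf X}}\E\tau=O(\log n)$ for every regular family.
\end{thm}

\begin{proof}
Let $\xi_0=0$ and $\xi_{k+1}=\Phi\xi_k+Dw_k$, so that $\xi_k\in{\bf X}_\infty$. The error $e_k=x_k-\xi_k$ satisfies $e_{k+1}=\Phi e_k+Bc_{0|k}$. Since $B^\top PB\preceq H$, it follows that $\|e_{k+1}\|_P\le\mu\|e_k\|_P+|c_{0|k}|$.

By Theorem~\ref{thm:rate} and $r\ge\frac12$, we have $(\E|c_{0|k}|^2)^{1/2}\le4r^kV(x_0)^{1/2}$ for all $k\ge0$. With $\lambda=1-\omega$, Minkowski's inequality gives
\[
(\E\|e_k\|_P^2)^{1/2}\le\lambda^k\|x_0\|_P+4k\lambda^{k-1}V(x_0)^{1/2}.
\]
Both $\lambda^k$ and $k\lambda^{k-1}\omega/2$ are at most $(\lambda+\omega/2)^k\le e^{-\omega k/2}$. Hence $\E\|e_k\|_P^2\le Md^2e^{-\omega k}$.

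If $\tau>k$, then $\|e_k\|_P>d$ by Assumption~\ref{ass:margin}. Markov's inequality now gives the tail bound. Summing $\min\{1,Me^{-\omega k}\}$ over $k\ge0$ gives the bound on $\E\tau$.
\end{proof}

\subsection{A class of delay line plants}\label{sec:class}

Let $\nu$ be a distribution on $[-1,1]$ with zero mean and variance $\sigma^2>0$. Let the components of the disturbances $w_k\in\mathbb{R}^n$ be independent, over both time and index, with distribution $\nu$. We take ${\bf W}=[-1,1]^n$ and $\Sigma=\sigma^2I$.

Write $n=qm$ and divide vectors in $\mathbb{R}^n$ into $q$ blocks of length $m$, indexed by a superscript. The remaining parameters are a delay $b\in\{1,\ldots,N-1\}$, a number $\delta\in(0,1]$, and matrices $h_0,\ldots,h_{N-1}\in\mathbb{R}^{q\times q}$ with
\begin{equation}\label{eq:hbound}
\sum_i\|h_i\|_\infty\le2 .
\end{equation}

The input is $u=(z,v)\in\mathbb{R}^n\times\mathbb{R}^q$. The state consists of two delay lines,
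\[
x_k=(w_{k-1},\ldots,w_{k-b},\ v_{k-1},\ldots,v_{k-N+1}).
\]
The constraint set ${\bf Z}$ is defined by $\|w_{k-i}\|_\infty\le2$ for the stored disturbances, $\|v_{k-i}\|_\infty\le1$ for $0\le i\le N-1$, and
\begin{equation}\label{eq:con}
\|z_k^j-w_{k-b}^j\|\le\sqrt m\,\rho_k^j,\qquad j=1,\ldots,q,
\end{equation}
where
\[
\rho_k\defeq(1+\delta){\bf 1}-\sum_{i=0}^{N-1}h_iv_{k-i}.
\]
Thus $z$ must compensate a delayed disturbance to within a tolerance $\rho$, and $v$ moves tolerance from one time to another.

The weights $Q$ and $R$ are diagonal, with entries $1$ for $z$ and the stored disturbances, and $\delta m/N$ for $v$ and its stored values. The matrix $P=\sum_i(A^\top)^iQA^i$ is diagonal and satisfies $B^\top PA=0$. It therefore solves the Riccati equation, with
\[
K=0,\qquad H=\mathrm{diag}(I_n,\delta mI_q),\qquad Q\preceq P\preceq NQ .
\]

The terminal set ${\bf X}_f$ is the box in which the stored disturbances have $\|\cdot\|_\infty\le1+\delta/2$ and the stored inputs have $\|\cdot\|_\infty\le\delta/4$. It is invariant under $u=0$. By~\eqref{eq:hbound}, $u=0$ gives $\rho^j\ge1+\delta/2$ on ${\bf X}_f$, so~\eqref{eq:con} holds there. Hence Assumptions~\ref{ass:dist} and~\ref{ass:mpc} are satisfied.

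Take the current time to be $0$, so that quantities with negative time indices are entries of $x$. For $i<b$ put $\sigma_i^j=\|w_{i-b}^j\|/\sqrt m$. Define a function of $(v_0,\ldots,v_{N-1})$ by
\begin{align}
F={}&\sum_{i<b}\sum_j(\sigma_i^j-\rho_i^j)_+^2
+\theta\sigma^2\sum_{i=b}^{N-1}\sum_j(1-\rho_i^j)_+^2\nonumber\\
&+\delta\sum_{i=0}^{N-1}\|v_i\|^2 ,\label{eq:F}
\end{align}
on the domain
\begin{equation}\label{eq:domain}
\begin{gathered}
\|v_0\|_\infty\le1,\qquad\|v_i\|_\infty\le\delta/4\quad(1\le i\le N-1),\\
\rho_i^j\ge0\quad(0\le i\le N-1,\ 1\le j\le q).
\end{gathered}
\end{equation}
The function $F$ is continuously differentiable and strictly convex.

\begin{lem}\label{lem:reduce}
Let $\theta\ge0$ and let $x$ satisfy the bounds on stored values in ${\bf Z}$. Then $x\in{\bf X}$ if and only if the domain~\eqref{eq:domain} is non-empty. In that case $V(x)=m\min F$, and the applied value of $v$ is the component $v_0$ of the minimizer of $F$. Moreover, there is an optimal plan in which the $v_i$, and the $z_i$ for $i<b$, are constant, while $z_i^j=(1-\rho_i^j)_+w_{i-b}^j$ for $i\ge b$.
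\end{lem}

\begin{proof}
Take any feasible plan. Its inputs and tolerances are affine functions of the stacked predicted disturbance ${\bf w}\in[-1,1]^{nN}$. Let $v_i$ and $\rho_i$ denote their values at ${\bf w}=0$. These satisfy~\eqref{eq:domain}, the bound $\delta/4$ being the terminal constraint.

For $i<b$, constraint~\eqref{eq:con} at ${\bf w}=0$ shows that the constant part of $z_i^j$ has norm at least $\sqrt m(\sigma_i^j-\rho_i^j)_+$.

For $i\ge b$, let $G{\bf w}$ be the linear part of $z_i^j$, and write $w_{i-b}^j=J{\bf w}$, where $\|J\|_F=\sqrt m$. Adding~\eqref{eq:con} at ${\bf w}$ and at $-{\bf w}$, and using the triangle inequality, gives $\|(G-J){\bf w}\|\le\sqrt m\rho_i^j$. Squaring and averaging over the vertices of the cube gives $\|G-J\|_F\le\sqrt m\rho_i^j$. Hence $\|G\|_F\ge\sqrt m(1-\rho_i^j)_+$. This block contributes $\theta\sigma^2\|G\|_F^2$ to $|y|^2$. Summing all contributions, we obtain $|y|^2\ge mF$.

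Conversely, take a point of~\eqref{eq:domain} and use its $v_i$ as constant inputs. For $i<b$ let $z_i^j$ be the vector of least norm satisfying~\eqref{eq:con}. For $i\ge b$ let $z_i^j=(1-\rho_i^j)_+w_{i-b}^j$. This plan is feasible because $\|w^j\|\le\sqrt m$ on ${\bf W}$, and its cost is $mF$. All the claims follow, since $F$ has a unique minimizer.
\end{proof}

The next result shows that the usual asymptotic analysis finds nothing wrong with these plants, whatever the value of $\theta$.

\begin{prop}\label{prop:class}
Fix $N$, $\delta$, $\nu$ and $\theta\ge0$.
\begin{itemize}
\item[(i)] The plants above form a regular family.
\item[(ii)] The closed loop satisfies the ISS inequality
\[
{\mathcal E}(x_{k+1})-{\mathcal E}(x_k)\le-\|x_k\|_P^2/N+N\|w_k\|^2 .
\]
\item[(iii)] If $\nu([-\eta,\eta])>0$ for all $\eta>0$, then $\sup_{x_0\in{\bf X}}\E\tau<\infty$. If also $q=1$, this supremum is at most $e^{Cn}$, with $C$ independent of $n$.
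\end{itemize}
\end{prop}

\begin{proof}
(i) From $P\preceq NQ$ we get $\mu^2\le1-1/N$. The set ${\bf X}_\infty$ is ${\bf W}^b\times\{0\}$, so $P\succeq Q$ shows that Assumption~\ref{ass:margin} holds with $d=\delta^{3/2}/(4\sqrt N)$. On ${\bf X}$ we have $\|x\|_P^2\le5N^2n$. Also $V(x)\le C_1n$ with $C_1=(5+\theta)N$, by~\eqref{eq:F}.

(ii) Consider the optimal plan of Lemma~\ref{lem:reduce}. Among its gains $L_{i0}$, only $L_{b0}$ can be non-zero. This gain has operator norm at most $1$ and acts only on $z_b$, whose constant part is zero. Evaluating the cost of the shifted plan therefore gives
\begin{equation}\label{eq:Vstep}
V(x_{k+1})\le V(x_k)-|c_{0|k}|^2+\|w_k\|^2 .
\end{equation}
Furthermore, $\|x_{k+1}\|_P^2=\|Ax_k+Bu_k\|_P^2+b\|w_k\|^2$. Adding this to~\eqref{eq:Vstep} and using~\eqref{eq:square} proves (ii).

(iii) Call step $k$ bad if $\|v_k\|_\infty>\delta/4$. A bad step has $|c_{0|k}|^2>m\delta^3/16$. Let $T$ be the least multiple of $N$ with $T/N>16(C_1+1)q/\delta^3$, and let $\eta=T^{-1/2}$. Suppose that $\|w_k\|_\infty\le\eta$ for $T$ consecutive steps. By~\eqref{eq:Vstep}, the excess costs of these steps sum to at most $(C_1+1)n$, so fewer than $T/N$ of them are bad. There are then $N$ consecutive steps none of which is bad, after which the state lies in ${\bf X}_f$. Hence $\E\tau\le T\nu([-\eta,\eta])^{-nT}$. If $q=1$, then $T$ and $\eta$ do not depend on $n$.
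\end{proof}

\subsection{Exponential times below the threshold}

\begin{thm}\label{thm:slow}
Let $N\ge2$ and $0\le\theta<\theta_N$. Let $\nu$ be any distribution on $[-1,1]$ with zero mean and variance $\sigma^2>0$. Put $\delta=\sigma^2(\theta_N-\theta)/8$ and $\kappa=2\delta^2\sigma^2$. For every $n$ there is a plant of Section~\ref{sec:class} with $q=1$, and a set ${\mathcal A}\subseteq{\bf X}\setminus{\bf X}_f$ with non-empty interior, such that for all $x_0\in{\mathcal A}$ and all $T\ge0$,
\begin{equation}\label{eq:slow}
\Prob\{x_k\in{\mathcal A}\text{ for }0\le k\le T\}\ge1-2Te^{-\kappa n}.
\end{equation}
The excess cost is at least $\delta n$ whenever $x_k\in{\mathcal A}$, and $\E\tau\ge e^{\kappa n}/8$.
\end{thm}

\begin{proof}
Take $q=1$, $m=n$, $b=\lfloor N/2\rfloor$, $a=N-b$ and
\[
h_i=-\frac{\sigma}{b+1}\quad(i<b),\qquad h_i=\frac1a\quad(i\ge b).
\]
Then~\eqref{eq:hbound} holds. The tail sums $\Gamma_i=\sum_{l\ge i}h_l$ are
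\[
\Gamma_i=1-\frac{\sigma(b-i)}{b+1}\ \ (i<b),\qquad\Gamma_i=\frac{N-i}{a}\ \ (i\ge b),
\]
and all of them are at most $1$.

Call $w\in{\bf W}$ typical if $\bigl|\|w\|/\sqrt n-\sigma\bigr|\le\delta$. Let ${\mathcal A}$ be the set of states whose stored disturbances are typical and whose stored inputs lie in $[1-\delta/4,1]$. This set has non-empty interior and is disjoint from ${\bf X}_f$. We claim that ${\mathcal A}\subseteq{\bf X}$ and that the controller applies $v=1$ throughout ${\mathcal A}$.

Fix $x\in{\mathcal A}$ and any $v_1,\ldots,v_{N-1}\in[-\delta/4,\delta/4]$, and set $v_0=1$. In the sum $\sum_lh_lv_{i-l}$, the inputs with $l\ge i$ are within $\delta/4$ of $1$, and the others are within $\delta/4$ of $0$. By~\eqref{eq:hbound} the sum is within $\delta/2$ of $\Gamma_i$. Thus
\begin{equation}\label{eq:rho}
1-\Gamma_i+\delta/2\le\rho_i\le1-\Gamma_i+3\delta/2 .
\end{equation}
In particular $\rho_i>0$, so this point lies in~\eqref{eq:domain} and $x\in{\bf X}$. From~\eqref{eq:rho} we also obtain
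\begin{align*}
(\sigma_i-\rho_i)_+&\ge\frac{\sigma(i+1)}{b+1}-\frac{5\delta}{2}&&(i<b),\\
(1-\rho_i)_+&\le\frac{N-i}{a}&&(i\ge b).
\end{align*}
Since $\partial\rho_i/\partial v_0=-h_i$, at this point we have
\begin{align*}
\frac12\frac{\partial F}{\partial v_0}
&=\sum_{i<b}h_i(\sigma_i-\rho_i)_+
+\theta\sigma^2\sum_{i\ge b}h_i(1-\rho_i)_++\delta\\
&\le-\frac{\sigma^2b}{2(b+1)}+\frac{5\delta}{2}+\frac{\theta\sigma^2(a+1)}{2a}+\delta\\
&=-\frac{\sigma^2(a+1)}{2a}(\theta_N-\theta)+\frac{7\delta}{2}\le-\frac{\delta}{2}.
\end{align*}
The last line uses $\theta_N=ab/((a+1)(b+1))$ and the definition of $\delta$.

By convexity, $F$ is strictly decreasing in $v_0$ for $v_0\le1$, for every admissible choice of $v_1,\ldots,v_{N-1}$. The value $v_0=1$ is feasible for each such choice. The minimizer therefore has $v_0=1$, and the claim follows from Lemma~\ref{lem:reduce}.

Consequently, if $x_k\in{\mathcal A}$, then $|c_{0|k}|^2\ge\delta n$, and $x_{k+1}\in{\mathcal A}$ provided that $w_k$ is typical. If $w_k$ is not typical, then $\bigl|\|w_k\|^2/n-\sigma^2\bigr|>\delta\sigma$. By Hoeffding's inequality~\cite{hoeffding}, this has probability at most $2e^{-\kappa n}$. A union bound gives~\eqref{eq:slow}. Taking $T=\lfloor e^{\kappa n}/4\rfloor$ gives $\E\tau\ge(T+1)/2\ge e^{\kappa n}/8$.
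\end{proof}

\begin{rem}
The input $v$ acts as a loan. It relaxes the first $b$ constraints, whose disturbances are already known, and tightens the last $a$, whose disturbances are not. The terminal constraint forces every plan to stop borrowing, up to $\delta/4$, after its first step. When $\theta<\theta_N$ the repayment is underpriced by enough that the controller borrows again at every step. In large dimensions the disturbance almost never becomes small enough to break this cycle.
\end{rem}

Theorems~\ref{thm:fast} and~\ref{thm:slow} together identify the threshold.

\begin{cor}\label{cor:threshold}
Let $N\ge2$.
\begin{itemize}
\item[(i)] If $\theta>\theta_N$, then $\tau<\infty$ almost surely for every problem satisfying Assumptions~\ref{ass:dist}--\ref{ass:margin}, and $\sup_{x_0}\E\tau=O(\log n)$ for every regular family.
\item[(ii)] If $\theta<\theta_N$ and $\nu$ is as in Theorem~\ref{thm:slow}, with positive mass in every neighbourhood of zero, then there is a regular family with $\sup_{x_0}\E\tau=e^{\Theta(n)}$.
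\item[(iii)] If $\theta<\theta_N$, then there is a problem satisfying Assumptions~\ref{ass:dist}--\ref{ass:margin}, with a scalar disturbance, and a feasible initial state for which $\tau=\infty$ almost surely.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) is Theorem~\ref{thm:fast}. Part (ii) combines Theorem~\ref{thm:slow} with Proposition~\ref{prop:class}. For (iii), take $n=1$ and $w_k=\pm1$ with equal probabilities in the proof of Theorem~\ref{thm:slow}. Then $\sigma=1$ and every $w_k$ is typical, so the state never leaves ${\mathcal A}$.
\end{proof}

\section{Implications for the convergence of stochastic MPC formulations}\label{sec:applications}

We now return to the two formulations considered in~\cite{mc19}. We also show that exponential times do not depend on having one constraint that couples all the disturbance components.

\subsection{Affine in the disturbance stochastic MPC}

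The formulation of~\cite{gk}, with Riccati terminal ingredients, is the case $\theta=1$.

\begin{cor}\label{cor:gk}
Under Assumptions~\ref{ass:dist} and~\ref{ass:mpc} with $\theta\ge1$, for all $x_0\in{\bf X}$ and $k\ge1$,
\[
\E\|u_k-Kx_k\|_H^2\le4\cos^{2(k-1)}\Bigl(\frac{\pi}{N+1}\Bigr)V(x_0).
\]
If Assumption~\ref{ass:margin} also holds, then Theorem~\ref{thm:fast} applies with $1/\omega\le\max\{(N+1)^2/2,\ 1/(1-\mu)\}$.
\end{cor}

\begin{proof}
Use the last statement of Lemma~\ref{lem:weights} and the inequality $1-\cos\phi\ge2\phi^2/\pi^2$ for $0\le\phi\le\pi$.
\end{proof}

\begin{rem}
Suppose that the controller uses an estimate $\hat\Sigma\succ0$ of the covariance $\Sigma_w$ of an i.i.d.\ disturbance. Taking $\Sigma=\hat\Sigma/\theta$ shows that Theorems~\ref{thm:rate} and~\ref{thm:fast} apply whenever $\hat\Sigma\succeq\theta\Sigma_w$ for some $\theta>\theta_N$. Under Assumption~\ref{ass:margin} the loop is then eventually linear, and its time-average cost is almost surely $\tr(D^\top PD\Sigma_w)$. Overestimating the covariance thus has no long-run cost, whereas underestimating it can have a severe one. The tolerance shrinks as the horizon grows: $\theta_2=1/4$, $\theta_{10}=25/36$, and $\theta_N=(N/(N+2))^2$ for every even $N$.
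\end{rem}

For small $\theta$, including the nominal cost $\theta=0$ of~\cite{gkm}, local constraints suffice to produce the slow behaviour. In Section~\ref{sec:class} take $m=1$, $q=n$ and $b=1$, with $j\in\mathbb{Z}/n\mathbb{Z}$, and let
\begin{equation}\label{eq:ring}
\rho_k^j=1+\delta-v_{k-N+1}^j+\gamma(v_k^j+v_k^{j+1}),
\end{equation}
where $0<\gamma\le1/4$ and $\delta=\gamma^2/3$. Condition~\eqref{eq:hbound} holds. The plant is a ring of identical units, each with $N$ states. The constraints are polyhedral and couple only neighbouring units.

\begin{thm}\label{thm:ring}
Let $\nu$ be a zero mean distribution on $[-1,1]$ with no atom at zero. There exist $\gamma,\theta_0,\kappa>0$, depending only on $\nu$, with the following property. For all $N\ge2$, $0\le\theta\le\theta_0$ and all large even $n$, the ring~\eqref{eq:ring} started from $x_0={\bf 1}$ satisfies $\E\tau\ge e^{\kappa n}$.
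\end{thm}

\begin{proof}
Choose $\gamma\le1/4$ so that $p\defeq\nu\{w:|w|\ge4\gamma\}$ exceeds the constant $p_c$ of Theorem~\ref{thm:percolation}. Let $\theta_0=\gamma^2/(3\sigma^2)$. The state $x_0$ is feasible, since $v_0=\cdots=v_{N-1}=0$ satisfies~\eqref{eq:domain}.

Call unit $j$ \emph{active} at time $k$ if $v_{k-N+1}^j=1$ and $|w_{k-1}^j|\ge4\gamma$. We claim that in this case $v_k^j=v_k^{j+1}=1$. Take $k=0$ in the notation of Lemma~\ref{lem:reduce}, and let $l\in\{j,j+1\}$.

Increasing $v_0^l$ increases $\rho_0^l$ and $\rho_0^{l-1}$, one of which is $\rho_0^j$. The only other tolerance it affects is $\rho_{N-1}^l$, which decreases. This tolerance remains at least $\delta-\gamma\delta/2>0$ while $v_0^l\le1$. Hence $v_0^l$ can be increased to $1$ without leaving~\eqref{eq:domain}. Throughout that domain we have $\rho_0^j\le\delta+2\gamma\le3\gamma$, so
\[
\frac12\frac{\partial F}{\partial v_0^l}
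\le-\gamma(\sigma_0^j-\rho_0^j)_++\theta\sigma^2+\delta
\le-\gamma^2+\frac{2\gamma^2}{3}<0 .
\]
The minimizer therefore has $v_0^l=1$, which proves the claim.

Let $k_t=t(N-1)$, and declare $(j,t)$ open if $|w_{k_t-1}^j|\ge4\gamma$. For $t\ge1$ these events are independent and have probability $p$. All units are active at time $0$. By the claim and induction on $t$, every unit in the set ${\mathcal B}_t$ of Theorem~\ref{thm:percolation} is active at time $k_t$.

A state with an active unit lies outside the invariant set ${\bf X}_f$. Thus ${\mathcal B}_t\ne\emptyset$ implies $\tau>k_t\ge t$, and the result follows from Theorem~\ref{thm:percolation}.
\end{proof}

\subsection{Striped affine in the disturbance stochastic MPC}

In the formulation of~\cite{striped}, the disturbance feedback gains are fixed offline. They depend only on the age of the disturbance and act over an infinite horizon. Only $c_0,\ldots,c_{N_s-1}$ are optimized online, and the cost is equivalent to $\sum_i|c_i|^2$~\cite{mc19,mc21}. We consider hard constraints and a single stripe,
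\begin{equation}\label{eq:striped}
u_0=Kx_0+c_0,\qquad u_i=Kx_i+c_i+L_1w_{i-1}\quad(i\ge1),
\end{equation}
with $c_i=0$ for $i\ge N_s$. The constraints are imposed for all $i\ge0$ and all disturbances in ${\bf W}$.

\begin{thm}\label{thm:striped}
Let $\nu$, $\gamma$ and $\kappa$ be as in Theorem~\ref{thm:ring}, and take the ring plant~\eqref{eq:ring} with $N=2$. Let $L_1w=(w,0)$, which is the gain that cancels the predicted disturbance in~\eqref{eq:con}. For every $N_s\ge2$, the striped MPC law equals $Kx$ on ${\bf X}_f$. From $x_0={\bf 1}$ it gives $\E\tau\ge e^{\kappa n}$ for all large even $n$. If $\nu$ has positive mass in every neighbourhood of zero, then $\tau$ is nevertheless finite almost surely.
\end{thm}

\begin{proof}
Suppose that $c_0$ satisfies the constraints at prediction step $0$, and put $c_i=0$ for $i\ge1$. Then $z_i=w_{i-1}$ and $v_i=0$ for $i\ge1$. Also $\rho_1^j=1+\delta-v_0^j>0$, and $\rho_i^j=1+\delta$ for $i\ge2$. All later constraints therefore hold. It follows that the striped law minimizes $|c_0|^2$ subject only to the constraints at step $0$.

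Now consider~\eqref{eq:mpc} with $N=2$ and $\theta=0$. The plan with $z_1=w_0$ and $v_1=0$ is feasible for every such $c_0$, and its cost is $|c_0|^2$. This controller therefore solves the same problem for $c_0$, and the two closed loops coincide. The conclusions follow from Theorem~\ref{thm:ring} and Proposition~\ref{prop:class}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For affine disturbance feedback MPC with Riccati terminal ingredients, the worst-case time needed to reach the terminal mode is governed by the weight given to disturbance feedback in the predicted cost. Above the threshold $\theta_N$, the input converges at a rate that depends only on this weight and the horizon, and regular families reach the terminal set in logarithmic time. Below it, there are regular families that take exponential time, even when they satisfy an ISS inequality and converge almost surely. The expected value cost therefore provides a guarantee that the nominal cost does not, although asymptotic analysis assigns the same performance to both.

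Two questions remain open. The first is the behaviour at $\theta=\theta_N$. The second is whether the threshold is unchanged when the constraints couple only neighbouring units: our examples reach $\theta_N$ with one global Euclidean norm constraint, whereas the ring covers only small values of $\theta$.

\end{document}
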